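# Mean or Median: Where Anderson's Interpolation Goes under Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolatron forms each iterate as a convex combination of the last $k$ stochastic gradient steps, and its mixing coefficients can be fitted by Anderson's least-squares rule. We ask which problem the fitted method solves. For smooth nonconvex objectives and vanishing learning rates, we show that the long-run average of $\|\nabla f\|^2$ along a bounded run is at most $(k-1)\lambda$, where $\lambda$ bounds the largest eigenvalue of the gradient covariance. For every $k\ge2$ this is tight up to an absolute constant, already for least squares. We then identify the bias for long windows. The condition that zero be the mean of the stochastic gradients is replaced by the condition that zero be their Tukey median. In particular, when the method is run on the squared distance to a data set, it approaches the Tukey median of the data. We also find the exact exponential rate at which it slows down as $k$ grows.

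## 1. Introduction

Training a model usually means solving

$$\min_{x\in\mathbb R^d} f(x)\triangleq \mathbb E f_\xi(x),$$

where $\xi$ is a random example or mini-batch. Stochastic gradient descent (SGD) is linear in the sampled gradients. Their errors therefore cancel as the learning rate decays (Robbins and Monro, 1951).

Xie, Wang, Zhou and Zhang (2018) proposed Interpolatron, which averages the last $k$ SGD steps with nonnegative coefficients. To avoid tuning these coefficients, they fit them to the stored gradients by the rule of Anderson (1965), and they note that a nonnegativity constraint makes the fitted method an interpolation scheme. They report that the unconstrained coefficients were mostly nonnegative anyway, and they warn that gradient noise may damage the fit. The fitted update is no longer linear in the gradients. This raises the question studied here: *what does it converge to?*

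The analyses that we know do not answer this question. The constrained rule is known as EDIIS, and Chen and Kelley (2019) proved its convergence for deterministic contractions. The recent studies of windowed Anderson acceleration by Quartz, Liu and De Sterck (2026) and by Lerman and Zhang (2026) also concern deterministic maps. Toth et al. (2017) obtained local improvement results for small evaluation errors. Wei, Bao and Liu (2021) proved convergence to stationarity in the stochastic nonconvex setting, but their theorems require damping and regularization that suppress the Anderson correction as the learning rate decays.

Nonlinear use of stochastic gradients is a known source of bias. Examples include Adam (Reddi, Kale and Kumar, 2018) and minimum-norm combinations of gradients in multi-objective optimization (Liu and Vicente, 2021). Schaipp et al. (2024) relate clipping to $\ell_p$-medians of the gradients. Stochastic approximation schemes have also been designed for the geometric median (Cardot, Cénac and Zitt, 2013) and the Oja median (Godichon-Baggioni and Sallé, 2026).

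We analyze the constrained sliding-window method with no damping, regularization or restart. We determine its worst-case bias up to a constant for every window length. For long windows we show that it seeks the halfspace median of Tukey (1975). The link to halfspace depth comes through random convex hulls, and one of our lemmas adapts an estimate of Hayakawa, Lyons and Oberhauser (2023).

Section 2 defines the method and Section 3 explains the mechanism. Section 4 states the results and Section 5 discusses their scope. All proofs are in the appendix.

## 2. Anderson's Interpolation

Fix $k\ge2$. Write $g(x,\xi)=\nabla f_\xi(x)$ and $W_t=\{t-k+1,\dots,t\}$. The samples $\xi_s$, $s\ge1-k$, are independent copies of $\xi$, and $g_s=g(x_s,\xi_s)$.

---
**Algorithm 1** Anderson's interpolation

**Input:** points $x_{1-k},\dots,x_0$ and learning rates $\beta_t$.

**for** $t=0,1,\dots$ **do**

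1. Choose a probability vector $\alpha_t=(\alpha_{t,s})_{s\in W_t}$ minimizing $\|\sum_s\alpha_{t,s}g_s\|$. If there are several, take the one of least Euclidean norm.
2. Set $v_t=\sum_{s}\alpha_{t,s}g_s$ and $x_{t+1}=\sum_{s}\alpha_{t,s}x_s-\beta_tv_t$.

---

The rule for ties is the limit of a vanishing ridge penalty. Throughout, we assume the following.

- **Smoothness.** For every ball there is an $L$ such that all the maps $g(\cdot,\xi)$ are $L$-Lipschitz on it.
- **A moment.** $\mathbb E\|g(0,\xi)\|^\nu<\infty$ for some $\nu>0$, and $k\nu\ge4$.
- **Persistent noise.** There is no $x$ at which $g(x,\xi)$ is almost surely constant.
- **Learning rates.** The $\beta_t\in(0,1]$ are deterministic and nonincreasing, with $\sum\beta_t=\infty$ and $\sum\beta_t^2<\infty$.

The phrase *on bounded runs* means almost surely on the event $\sup_t\|x_t\|<\infty$. Averages are weighted by the learning rate:

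$$\operatorname{av}_T(a_t)=\sum_{t=0}^{T-1}\beta_ta_t\Big/\sum_{t=0}^{T-1}\beta_t .$$

The *depth* of a point $y$ with respect to a random vector $G$ is

$$D_G(y)=\inf_{\|u\|=1}\mathbb P\big(\langle u,G-y\rangle\ge0\big).$$

The sets $\{D_G\ge\theta\}$, $\theta>0$, are compact, and the maximum $D_G^*$ is attained and is at least $1/(d+1)$ (Rousseeuw and Ruts, 1999). The maximizers are the *Tukey medians* of $G$. If $G$ is not constant, then $D_G^*<1$.

Let $K_G$ be the convex hull of the support of $G$. We call $G$ *regular* if $D_G\le D_G^*/2$ outside the interior of $K_G$. Laws that give no mass to hyperplanes are regular, and so are uniform laws on at least $d+2$ points in general position (Lemma 9).

## 3. Motivation and Explanation

This section is informal. Take $d=1$ and $f_\xi(x)=\frac12(x-\xi)^2$, and suppose that the stored iterates are all close to $x$. Then $v_t=0$ unless the $k$ stored samples lie on the same side of $x$. If a fraction $p$ of the data lies to the right, steps to the right have probability $p^k$ and steps to the left have probability $(1-p)^k$. For large $k$ this comparison outweighs the lengths of the steps, and the balance is near $p=1/2$.

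In higher dimensions, $v_t$ is the point of the convex hull of the stored gradients nearest to the origin. Hence

$$\langle v_t,h\rangle\ge\|v_t\|^2\qquad\text{for all }h\in\operatorname{conv}\{g_s:s\in W_t\}.\tag{1}$$

So $-v_t$ is a descent direction for every function whose gradient lies in that hull. The hull misses a point of depth $\theta$ with probability roughly $(1-\theta)^k$. If $\nabla V(x)$ is deeper than the origin in the law of the gradients, then almost every nonzero step decreases $V$. The method should therefore keep moving until no point is deeper than the origin.

Two things stand between this picture and a proof. First, the stored iterates must be shown to stay together, although the coefficients are discontinuous in the gradients and often vanish. Second, a good step can be erased, because later windows may give its endpoint no weight. Lemmas 5 and 8 deal with these two points.

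## 4. Main Results

### 4.1 The Noise Floor for Every Window Length

**Theorem 1** *Let $k\ge2$.*

*(a) Suppose that $\nu=4$, and that $\mathbb Eg(x,\xi)=\nabla f(x)$ and $\operatorname{Cov}g(x,\xi)\preceq\lambda I$ for all $x$. Then on bounded runs*

$$\limsup_{T\to\infty}\operatorname{av}_T\big(\|\nabla f(x_t)\|^2\big)\le(k-1)\lambda .$$

*(b) There is a finite data set, with losses $\frac12\|x-\xi\|^2$ and largest covariance eigenvalue $\lambda>0$, with the following property. If all initial points equal the minimizer, then for every admissible sequence of learning rates the run is bounded and, almost surely,*

$$\liminf_{T\to\infty}\operatorname{av}_T\big(\|\nabla f(x_t)\|^2\big)\ge\frac{(k-1)\lambda}{28}.$$

Part (b) includes $k=2$, the window that Xie et al. use for Anderson's rule. Part (a) involves the largest eigenvalue of the covariance, which can be smaller than the total variance by a factor of $d$. Independent mini-batches of size $b$ divide $\lambda$ by $b$. The theorem holds for any measurable rule for ties.

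### 4.2 Long Windows and the Tukey Median

For a general model, the following result restricts where the method can settle.

**Theorem 2** *Suppose that the law of $g(x^\circ,\xi)$ gives no mass to hyperplanes and that $0$ is not one of its Tukey medians. Then there are a neighborhood $N$ of $x^\circ$ and a $k_0$ such that, for every $k\ge k_0$, almost surely $x_t\notin N$ infinitely often.*

This applies even when $x^\circ$ is the unique minimizer of a strongly convex $f$.

For additive noise we obtain a global statement. Let $g(x,\xi)=\nabla F(x)-\xi$, with $F$ possibly nonconvex. This model includes maximum likelihood in exponential families. When the mean exists, the stationary points of $f$ solve $\nabla F(x)=\mathbb E\xi$.

**Theorem 3** *Let $g(x,\xi)=\nabla F(x)-\xi$, where $\xi$ is regular with set of Tukey medians $M$. For every $\varepsilon>0$ there are $c>0$ and $k_0$, depending only on $\varepsilon$ and the law of $\xi$, such that the following hold for $k\ge k_0$.*

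*(a) On bounded runs,*

$$\limsup_{T\to\infty}\operatorname{av}_T\big(\mathbf 1\{\operatorname{dist}(\nabla F(x_t),M)\ge\varepsilon\}\big)\le e^{-ck}.$$

*(b) If $F$ is $\mu$-strongly convex and $\ell$-smooth, then on bounded runs*

$$\limsup_{t\to\infty}\operatorname{dist}(\nabla F(x_t),M)\le2\varepsilon\sqrt{\ell/\mu}.$$

*If in addition $\xi$ is bounded, then every run is bounded.*

For the loss $\frac12\|x-\xi\|^2$ we have $\nabla F(x)=x$, so the iterates themselves approach $M$. On the data $\{0,1,11\}$, for example, SGD converges to $4$. With a long enough window, Algorithm 1 eventually stays within any prescribed distance of $1$.

### 4.3 Sensitivity of the Running Time to the Window Length

**Theorem 4** *Let $f_\xi(x)=\frac12\|x-\xi\|^2$, where $\xi$ is bounded and gives no mass to hyperplanes. Let all initial points equal $x_0$, with $D_\xi(x_0)<\theta<D_\xi^*$. Let $T_\theta$ be the first time at which $D_\xi(x_t)\ge\theta$, and put $\tau=\sum_{t<T_\theta}\beta_t$. If $0<\theta_1<\theta<\theta_2<1$, then for every sufficiently large $k$,*

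$$\mathbb P\big((1-\theta_1)^{-k}\le\tau\le(1-\theta_2)^{-k}\big)\to1\qquad\text{as }\sum_t\beta_t^2\to0 .$$

Thus, for small learning rates, reaching depth $\theta$ takes a cumulative learning rate of $(1-\theta)^{-k+o(k)}$.

## 5. Concluding Remarks

Fitting the mixing coefficients to the gradients that are being mixed changes the problem that is solved. The worst-case noise floor is of order $k\lambda$. Long windows replace the mean gradient by its Tukey median, at a cost in time that is exponential in $k$.

Theorem 1 is independent of the dimension. Theorems 2–4 fix the dimension and let $k$ grow, and we give no explicit bound on $k_0$, so they do not describe the regime $k\ll d$ of deep networks. Our proofs also need nonnegative coefficients. They do not cover the unconstrained rule printed as Algorithm 2 of Xie et al., whose limit remains open.

## Appendix A. Proofs

### A.1 Conventions

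Let $\mathcal F_t=\sigma(\xi_s:s<t)$, so that $x_t$ is $\mathcal F_t$-measurable. Fix a closed ball $\mathcal B$ centered at $0$ that contains the initial points. Let $L>0$ be its Lipschitz constant and let $\zeta$ be the first time at which $x_t\notin\mathcal B$. A claim about bounded runs follows once it is proved on $\{\zeta=\infty\}$ for every such ball of integer radius.

For $t<\zeta$ put $S_t=\operatorname{diam}\{x_s:s\in W_t\}$, and put $S_t=0$ otherwise. Let $\Lambda=S_0^2+\sum_t\beta_t^2$. Constants $C$ may depend on $k$, $\mathcal B$ and the functions involved, but not on the learning rates. For $t<\zeta$,

$$\|v_t\|\le\min_{s\in W_t}\|g_s\|\le U_t\triangleq C+\min_{s\in W_t}\|g(0,\xi_s)\|.$$

A minimum is at most the geometric mean, so $k\nu\ge4$ gives $\mathbb EU_t^4\le C$.

A *remainder* is a nonincreasing random sequence $R_n\ge0$ with $R_n\to0$ almost surely and $\mathbb ER_0\le C(\Lambda+\sqrt\Lambda)$. It may change from line to line. Remainders arise in two ways.

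- **(R1)** If $e_t\ge0$ and $\mathbb E\sum e_t\le C\Lambda$, then $\sum_{t\ge n}e_t$ and its square root are remainders.
- **(R2)** Suppose that $e_t$ is $\mathcal F_{t+2k}$-measurable, $\mathbb E[e_t\mid\mathcal F_{t-k}]=0$ and $\mathbb Ee_t^2\le C$. Then $|\sum_{t=n}^{T-1}\beta_te_t|\le R_n$ for all $T>n$.

To prove (R2), split the indices modulo $3k$ and apply Doob's inequality and the convergence theorem to the resulting $L^2$-bounded martingales. When $e_t$ is built from an iterate $x$ and samples independent of it, we multiply it by $\mathbf 1\{x\in\mathcal B\}$ without further mention. This changes nothing before time $\zeta$.

### A.2 Lemmas

The first lemma shows that the noise forces the stored iterates together.

**Lemma 5** $\ \mathbb E\sum_{t\ge0}S_t^2\le C\Lambda$.

**Proof** *Constants.* For each $(P_0,Q_0)\in\mathcal B^2$, persistent noise gives distinct points $a$ and $b$ in the supports of $g(P_0,\xi)$ and $g(Q_0,\xi)$, respectively. Choose $\delta>0$ so small that

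$$\langle v,h-v\rangle+\langle v',h'-v'\rangle<0\tag{2}$$

whenever $v,h'$ are within $3\delta$ of $a$ and $v',h$ are within $3\delta$ of $b$. This is possible because the left side equals $-\|a-b\|^2$ when $\delta=0$. The sets

$$\Xi_a=\{\xi:\|g(P_0,\xi)-a\|\le\delta\},\qquad \Xi_b=\{\xi:\|g(Q_0,\xi)-b\|\le\delta\}$$

have positive probability. On $\mathcal B\times(\Xi_a\cup\Xi_b)$, the map $g$ stays within some distance $\Gamma$ of both $a$ and $b$.

Cover $\mathcal B^2$ by finitely many products of open balls of radius $\delta/(2L)$ about such pairs. Choose $\eta>0$ so that, for each member of the cover,

$$\eta\Gamma\le\delta,\qquad 3\sqrt\eta<\tfrac12,\qquad 3\sqrt\eta\operatorname{diam}\mathcal B\le\delta/(2L).$$

*A contracting event.* At a time $n<\zeta$, let $P,Q$ be stored iterates with $\|P-Q\|=S\triangleq S_n$. Take a member of the cover that contains $(P,Q)$. Let $E_n$ be the event that, for each $n\le s<n+2k$, we have $\xi_s\in\Xi_a$ if $\|x_s-P\|\le\|x_s-Q\|$ and $\xi_s\in\Xi_b$ otherwise. Then $\mathbb P(E_n\mid\mathcal F_n)\ge p_0$ for a constant $p_0>0$.

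Define $\tilde x_s=x_s$ for $s\in W_n$ and $\tilde x_{t+1}=\sum_s\alpha_{t,s}\tilde x_s$ for $t\ge n$. The hulls $\tilde K_t=\operatorname{conv}\{\tilde x_s:s\in W_t\}$ decrease with $t$. If $n+2k<\zeta$, then

$$\|x_s-\tilde x_s\|\le B_n\triangleq\sum_{t=n}^{n+2k-1}\beta_tU_t\qquad(s\le n+2k).$$

Suppose that $n+2k<\zeta$, that $E_n$ occurs, that $S>0$ and that $B_n\le\eta S$. The affine function $\phi(x)=\langle P-x,P-Q\rangle/S^2$ maps $\tilde K_n$ onto $[0,1]$. On $\tilde K_n$,

$$\|x-P\|^2=\|x-Q\|^2-S^2+2S^2\phi(x)\le2S^2\phi(x).$$

Let $n\le s<n+2k$. If $\phi(\tilde x_s)\le\eta$, then $\|x_s-P\|\le3\sqrt\eta\,S<S/2$. Hence $\xi_s\in\Xi_a$ and $\|g_s-a\|\le2\delta$. Symmetrically, $\phi(\tilde x_s)\ge1-\eta$ implies $\|g_s-b\|\le2\delta$.

We claim that there are no $t+1,t'+1\in W_{n+2k}$ with $\phi(\tilde x_{t+1})\le\eta^2$ and $\phi(\tilde x_{t'+1})\ge1-\eta^2$. Suppose otherwise. By Markov's inequality, $\alpha_t$ puts weight at most $\eta$ on indices with $\phi(\tilde x_s)>\eta$. Therefore $\|v_t-a\|\le2\delta+\eta\Gamma\le3\delta$. Since $\tilde x_{t'+1}\in\tilde K_t$, some $s\in W_t$ has $\phi(\tilde x_s)\ge1-\eta$, and its gradient $h$ is within $2\delta$ of $b$. In the same way, $\|v_{t'}-b\|\le3\delta$ and $W_{t'}$ holds a gradient $h'$ within $2\delta$ of $a$. Applying (1) at $t$ and at $t'$ contradicts (2). This proves the claim.

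*Contraction.* By the claim, the width of $\tilde K_{n+2k}$ in the direction of $P-Q$ is at most $(1-\eta^2)S$. The widths of $\tilde K_n$ and $\tilde K_{n+2k}$ are $S$-Lipschitz functions of the unit direction. So the width drops by at least $\eta^2S/2$ in all directions within $\eta^2/4$ of this one, and it increases in none.

Let $w_t$ be the mean width of $\operatorname{conv}\{x_s:s\in W_t\}$, set to $0$ for $t\ge\zeta$. Then $S_t/C\le w_t\le S_t$. For a constant $c\in(0,1)$ we have shown that

$$w_{n+2k}\le(1-c\mathbf 1_{E_n})w_n+CB_n .$$

This inequality is immediate in the cases that we excluded: if $B_n>\eta S$, use $w_n\le B_n/\eta$. Minkowski's inequality now gives

$$\|w_{n+2k}\|_{L^2}\le\sqrt{1-cp_0}\,\|w_n\|_{L^2}+C\beta_n.$$

Also $\|w_n\|_{L^2}\le S_0+C\beta_0$ for $n<2k$. Summing this stable recursion in $\ell^2$ proves the lemma. ∎

Since $\|x_{t+1}-x_t\|\le S_{t+1}$, the lemma has the following consequence.

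- **(BV)** If $\psi$ is Lipschitz on $\mathcal B$, then the sequence $\beta_t\psi(x_t)$ has finite total variation almost surely on $\{\zeta=\infty\}$.

We next read the coefficients as transition probabilities, a standard device for averaging iterations. Given the run and a horizon $T$, start a *backward chain* at $T$. From $t+1\ge1$ it jumps to $s\in W_t$ with probability $\alpha_{t,s}$. Let $\pi_s$ be the probability that it visits $s$; we suppress the dependence on $T$. Jumps have length at most $k$, so

$$0\le\pi_s\le1,\qquad\sum_{s\in I}\pi_s\ge1\ \text{ for every interval $I\subset[0,T]$ of $k$ integers}.\tag{3}$$

The $\pi_s$ depend on future samples. We always remove them by pathwise inequalities before using (R2).

**Lemma 6** *Let $V$ have a locally Lipschitz gradient, and put*

$$\sigma^2(x)=\mathbb E\operatorname{dist}^2\big(\nabla V(x),\operatorname{conv}\{g(x,\xi_1),\dots,g(x,\xi_k)\}\big).$$

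*For all $0\le n<T<\zeta$,*

$$\Big|V(x_T)-V(x_n)+\sum_{t=n}^{T-1}\pi_{t+1}\beta_t\langle\nabla V(x_{t-k+1}),v_t\rangle\Big|\le R_n,\tag{4}$$

$$V(x_T)-V(x_n)\le\frac12\sum_{t=n}^{T-1}\beta_t\big(\sigma^2(x_{t-k+1})-\pi_{t+1}\|v_t\|^2\big)+R_n.\tag{5}$$

**Proof** Write $x'=x_{t-k+1}$. Expanding at $x'$ gives

$$V(x_{t+1})-\sum_s\alpha_{t,s}V(x_s)=-\beta_t\langle\nabla V(x'),v_t\rangle+O(S_t^2+\beta_t^2U_t^2).$$

Telescope along the backward chain until it first reaches an index at most $n$. That index lies in $W_n$, where $V$ differs from $V(x_n)$ by at most $CS_n$. Lemma 5 and (R1) give (4).

Let $\rho_t$ be the distance from $\nabla V(x')$ to $\operatorname{conv}\{g(x',\xi_s):s\in W_t\}$. The hull of the stored gradients contains a point within $\rho_t+LS_t$ of $\nabla V(x')$. By (1),

$$\langle\nabla V(x'),v_t\rangle\ge\|v_t\|^2-(\rho_t+LS_t)\|v_t\|\ge\tfrac12\|v_t\|^2-\tfrac12\rho_t^2-LS_tU_t .$$

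Insert this in (4) and use $\pi_{t+1}\le1$ on the last two terms. The last term contributes a remainder by (R1). The samples in $W_t$ are independent of $\mathcal F_{t-k+1}$, and $\rho_t\le C+U_t$. So (R2) lets us replace $\rho_t^2$ by $\sigma^2(x')$. ∎

The next lemma is a moment version of the estimate of Hayakawa, Lyons and Oberhauser (2023, Proposition 10 and Lemma 12), and it uses their nearest-point argument.

**Lemma 7** *Let $G_1,\dots,G_k$ be independent copies of $G$, let $D_G(m)\ge\theta$, and let $d\le j\le k$. For $a\in\{1,2\}$,*

$$\mathbb E\operatorname{dist}^a(m,\operatorname{conv}\{G_1,\dots,G_k\})\le\binom kj(1-\theta)^{k-j}\,\mathbb E\min_{i\le j}\|G_i-m\|^a .$$

**Proof** Suppose that the point $z$ of the hull nearest to $m$ differs from $m$. By Carathéodory's theorem in the supporting hyperplane, $z$ lies in the hull of some $j$ of the points. It is also the nearest point of that smaller hull, so it is determined by those $j$ points. The other $k-j$ points lie in the open halfspace $\{y:\langle z-m,y-m\rangle>0\}$, which has probability at most $1-\theta$. Condition on the $j$ points and sum over their index sets. ∎

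From now on $j=\max\{d,\lceil2/\nu\rceil\}$, which makes the last expectation finite in our applications.

The next lemma shows that useful steps survive later mixing, with a loss that is only polynomial in $k$.

**Lemma 8** *Let $0<\theta<1$. Let $G=G(\xi)$ satisfy $D_G(0)<\theta$, and suppose that $0\in\operatorname{int}K_G$ or $D_G(0)\le\theta/2$. There are $r>0$, $q>1-\theta$ and $k_0$, depending only on $\theta$ and the law of $G$, such that for $k\ge k_0$ the set*

$$Z=\{x:\|g(x,\xi)-G(\xi)\|\le r\text{ for all }\xi\}$$

*satisfies*

$$\sum_{t=n}^{T-1}\pi_{t+1}\beta_t\|v_t\|^2\ge q^k\sum_{t=n}^{T-1}\beta_t\mathbf 1_Z(x_t)-R_n\qquad(0\le n<T<\zeta).\tag{6}$$

*If $g(x,\xi)=\nabla F(x)-\xi$, the same conclusion holds for $Z=\{x:\|\nabla F(x)\|\ge H\}$, with $H,q,k_0$ depending only on $\theta$ and the law of $\xi$.*

**Proof** Let $n\le s\le T-2k$. Suppose that $x_s\in Z$ and that

$$L\|x_t-x_s\|\le r\qquad(s\le t<s+2k).\tag{7}$$

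In each case below we specify a pattern for the samples $\xi_s,\dots,\xi_{s+2k-1}$. It has probability at least $c\,q_1^k$, with $q_1>1-\theta$, and it forces

$$\sum_{t=s}^{s+2k-1}\pi_{t+1}\|v_t\|^2\ge\gamma/k.\tag{8}$$

The positive constants $c,q_1,\gamma$ depend only on $\theta$ and the relevant law. In the first two cases we use $\|g_t-G(\xi_t)\|\le2r$ on the block, together with the identity

$$\sup_{\|u\|=1,\ r>0}\mathbb P(\langle u,G\rangle\ge3r)=1-D_G(0).$$

*Case 1: $D_G(0)\le\theta/2$.* Since $(1-\theta/2)^2>1-\theta$, we can choose $u,r$ with $q_1=\mathbb P(\langle u,G\rangle\ge3r)^2>1-\theta$. Require $\langle u,G(\xi_t)\rangle\ge3r$ for all $2k$ samples. Then $\|v_t\|\ge r$ for $s+k-1\le t<s+2k$, and (3) gives (8).

*Case 2: $0\in\operatorname{int}K_G$.* Choose support points $z_1,\dots,z_p$ whose hull has $0$ in its interior. Choose $u,r$ so that this hull contains the ball of radius $3r$ about $0$, and so that $q_1=\mathbb P(\langle u,G\rangle\ge3r)>1-\theta$. Let $k\ge p$, $t_0=s+k-1$ and $J=\{t_0+1,\dots,t_0+p\}$. Require

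$$\langle u,G(\xi_t)\rangle\ge3r\quad(t\in W_{t_0}),\qquad\|G(\xi_{t_0+i})-z_i\|\le r\quad(1\le i\le p).$$

Then $\|g_{t_0+i}-z_i\|\le3r$, so $\max_{i\in J}\langle e,g_i\rangle\ge0$ for every unit vector $e$. Hence there is a probability vector $\omega$ on $J$ with $\sum_{i\in J}\omega_ig_i=0$.

Whenever $J\subset W_t$, the vector $\omega$ belongs to the convex set of minimizers in Algorithm 1. Since $\alpha_t$ is the element of least norm in that set,

$$\sum_{i\in J}\alpha_{t,i}\ge\langle\alpha_t,\omega\rangle\ge\|\alpha_t\|^2\ge1/k .$$

The backward chain visits $\{t_0+1,\dots,t_0+k\}$. Its first visit there is either in $J$ or at an index $t+1$ with $J\subset W_t$. It therefore enters $J$ with probability at least $1/k$.

Now let $t+1\in J$, so that $W_t\subset W_{t_0}\cup J$. Let $A$ be the weight that $\alpha_t$ puts on $J$, and let $\Gamma=\max_i\|z_i\|+3r$. Then

$$\|v_t\|\ge\langle u,v_t\rangle\ge r(1-A)-\Gamma A .$$

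So either $\|v_t\|\ge r/2$, or the chain stays in $J$ with probability at least $a=r/(2r+2\Gamma)$. At $t=t_0$ the first alternative holds. With probability at least $a^p/k$, the chain thus visits some $t+1\in J$ with $\|v_t\|\ge r/2$. This gives (8) with $\gamma=a^pr^2/4$.

*Case 3: $Z=\{\|\nabla F\|\ge H\}$.* Take $r=1$ and choose $H$ with $q_1=\mathbb P(\|\xi\|\le H-2)^2>1-\theta$. Require $\|\xi_t\|\le H-2$ for all $2k$ samples. Every gradient in the block then has a component of at least $1$ along $\nabla F(x_s)$, and we conclude as in Case 1.

*Summation.* Let $I_s$ indicate the pattern. If (7) fails, then $L\sum_{t=s}^{s+2k-1}S_t>r$. So in all cases

$$\sum_{t=s}^{s+2k-1}\pi_{t+1}\|v_t\|^2\ge\frac\gamma k\Big(\mathbf 1_Z(x_s)I_s-\frac Lr\sum_{t=s}^{s+2k-1}S_t\Big).$$

Multiply by $\beta_{s+2k}$ and sum over $s$. Each $t$ is counted at most $2k$ times, with weights at most $\beta_t$. The terms in $S_t$ contribute a remainder. Replacing $\beta_{s+2k}$ by $\beta_s$ in the indicator terms, and restoring the last indices, costs at most $C\beta_n$. Since $I_s$ is independent of $\mathcal F_s$, (R2) replaces it by its mean. We obtain (6) with the factor $\gamma c\,q_1^k/(2k^2)$. For any fixed $q\in(1-\theta,q_1)$, this factor exceeds $q^k$ when $k$ is large. ∎

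**Lemma 9** *If $G$ gives no mass to hyperplanes, then $D_G$ is continuous and vanishes outside $\operatorname{int}K_G$. If $G$ is uniform on $n\ge d+2$ points in general position, then $G$ is regular.*

**Proof** In the first case $(u,y)\mapsto\mathbb P(\langle u,G-y\rangle\ge0)$ is continuous by dominated convergence, and so is its minimum over the sphere. A supporting or separating hyperplane shows that $D_G=0$ outside $\operatorname{int}K_G$.

In the second case, Radon's theorem gives a point in the hulls of two disjoint subsets of the data, so $D_G^*\ge2/n$. Points outside $K_G$ have depth $0$. Let $y\in\partial K_G$ have outer normal $u$. The data points on the supporting hyperplane are affinely independent, and $y$ is a convex combination of them. Let $z_1$ have a positive coefficient, and let $\psi$ be an affine function equal to $1$ at $z_1$ and to $0$ at the others. For small $\epsilon>0$, the halfspace $\{z:\langle u,z-y\rangle+\epsilon(\psi(z)-\psi(y))\ge0\}$ contains no data point except $z_1$. Hence $D_G(y)\le1/n$. ∎

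### A.3 Proof of Theorem 1

In this proof $O(1)$ denotes an almost surely finite bound that is uniform in $T$. We work on $\{\zeta=\infty\}$.

**(a)** It suffices to take $T$ divisible by $k$. Apply (4) with $V=f$ and $n=0$:

$$\sum_{t<T}\sum_{s\in W_t}\pi_{t+1}\alpha_{t,s}\,\beta_t\langle\nabla f(x_{t-k+1}),g_s\rangle=O(1).$$

Put $[s]=k\lfloor s/k\rfloor$ and $Y_s=\langle\nabla f(x_{[s]}),g(x_{[s]},\xi_s)\rangle$. The indices $t-k+1$ and $[s]$ lie in $W_s$. For $s\ge k$, replacing $\beta_t\langle\nabla f(x_{t-k+1}),g_s\rangle$ by $\beta_{[s]}Y_s$ therefore costs at most

$$C\big(1+\|g(0,\xi_s)\|\big)\big(\beta_{s-k}-\beta_{s+k}+\beta_{s-k}S_s\big).$$

By Lemma 5, the sum of these errors has finite mean. Since $\sum_t\pi_{t+1}\alpha_{t,s}=\pi_s$, we obtain $\sum_{0\le s<T}\pi_s\beta_{[s]}Y_s=O(1)$.

Consider the block $n\le s<n+k$, where $k$ divides $n$. Write $\nabla f(x_n)=hu$ with $h\ge0$ and $\|u\|=1$. Put $X_s=\langle u,g(x_n,\xi_s)\rangle-h$. By (3), $\Pi\triangleq\sum_s\pi_s\ge1$ and

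$$\sum_s(\pi_s-1/k)^2\le\Pi-2\Pi/k+1/k\le(1-1/k)\Pi .$$

The Cauchy–Schwarz inequality and $ab\le(a^2+b^2)/2$ now give

$$\sum_s\pi_sY_s=\Pi h^2+h\sum_s\Big(\pi_s-\frac1k\Big)X_s+\frac hk\sum_sX_s\ \ge\ \frac{h^2}2-\frac{k-1}{2k}\sum_sX_s^2+\frac hk\sum_sX_s .$$

Given $\mathcal F_n$, the right side has bounded variance and has mean at least $\frac12(h^2-(k-1)\lambda)$. By (R2),

$$\sum_{n<T,\ k\mid n}\beta_n\big(\|\nabla f(x_n)\|^2-(k-1)\lambda\big)\le O(1).$$

By (BV), the same bound holds for the sum over all $n<T$. Divide by $\sum_{n<T}\beta_n\to\infty$.

**(b)** Put $p=7/(k+6)$ and $\lambda=p/(1-p)=7/(k-1)$. Let $e_0,\dots,e_N$ be an orthonormal basis of $\mathbb R^{N+1}$. With probability $p$ let $\xi=e_0$, and call this sample *quiet*. Otherwise let $\xi=-\lambda e_0\pm He_i$, with the sign and $i\in\{1,\dots,N\}$ uniform, and call the sample *loud*. The probabilities are rational, so this is a finite data set with repetitions.

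We have $\mathbb E\xi=0$ and $\nabla f(x)=x$. For $N\ge H^2/\lambda$, the largest covariance eigenvalue is $\lambda$. Started at $0$, the iterates stay in the convex hull of the data. In particular $y_t\triangleq\langle e_0,x_t\rangle\le1$.

Let $A_t$ be the weight that $\alpha_t$ puts on loud samples. Then $\langle e_0,v_t\rangle=y_t-1+(1+\lambda)A_t+O(S_t)$. Using (3) and (BV), and then (4) with $V=\langle e_0,\cdot\rangle$, we get

$$\frac1k\sum_{t<T}\beta_t(1-y_t)\le\sum_{t<T}\pi_{t+1}\beta_t(1-y_t)+O(1)=(1+\lambda)\sum_{t<T}\pi_{t+1}\beta_tA_t+O(1).\tag{9}$$

Call $t$ *good* if the loud samples in $W_t$ use distinct coordinates $i$ and $\|x_s\|\le\sqrt H$ for all $s\in W_t$. By (R2), part (a) and Markov's inequality, the other times have upper weighted density at most $k^2/N+7k/H$.

For a probability vector $\alpha$ on $W_t$, let $\alpha'$ be its restriction to the loud samples. At a good time, $\|\sum_s\alpha_sg_s\|$ differs from $H\|\alpha'\|$ by at most $\sqrt H+7$. Hence

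$$\|\alpha_t'\|\le\min_\alpha\|\alpha'\|+2(\sqrt H+7)/H .$$

The minimum is $0$ if the window contains a quiet sample. Otherwise it is $k^{-1/2}$, and $\|\alpha_t\|^2-1/k$ is the squared distance from $\alpha_t$ to the uniform vector, whose mean jump length is $(k+1)/2$. Given $\epsilon>0$, we can therefore choose $H$ and then $N$ so that the following hold.

- The times that are not good have upper weighted density at most $\epsilon$.
- At a good time whose window contains a quiet sample, $A_t\le\epsilon$.
- At a good time whose window is entirely loud, $\sum_s\alpha_{t,s}(t+1-s)\ge k/2$.

Let $\mathcal L$ be the set of times of the last kind. A jump from $t+1$ to $s$ crosses the indices $s,\dots,t$, all of which lie in $W_t$. Different jumps of the chain cross disjoint sets. Since the learning rates are nonincreasing,

$$\frac k2\sum_{t<T,\ t\in\mathcal L}\pi_{t+1}\beta_t\le k+\sum_{0\le s<T}\beta_s\mathbf 1\{s\text{ lies in an entirely loud window}\}.$$

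The earliest entirely loud window containing $s$ either ends at $s$ or directly follows a quiet sample. So the indicator has mean at most $(1-p)^k(1+(k-1)p)$. By (R2) and (9),

$$\limsup_{T}\operatorname{av}_T(1-y_t)\le2(1-p)^{k-1}\big(1+(k-1)p\big)+2k(1+\lambda)\epsilon .$$

The product $(1-p)^{k-1}(1+(k-1)p)$ equals $15/64$ for $k=2$ and $92/729$ for $k=3$. For $k\ge4$ it is at most $8(1+\frac7{k-1})^{-(k-1)}\le8(3/10)^3<15/64$. For small $\epsilon$ the right side is therefore below $1/2$. By Jensen's inequality,

$$\liminf_T\operatorname{av}_T(\|x_t\|^2)\ge\tfrac14=\tfrac1{28}(k-1)\lambda .\qquad∎$$

### A.4 Proof of Theorem 2

Let $G=g(x^\circ,\xi)$ have Tukey median $m$, and choose $\theta\in(D_G(0),D_G^*)$. By Lemma 9, $G$ satisfies the hypotheses of Lemma 8, and $D_G\ge\theta$ on a closed ball of some radius $r'>0$ about $m$. Let $N$ be a bounded neighborhood of $x^\circ$ on which $\|g(x,\xi)-G\|\le\min\{r,r'\}$ for all $\xi$. For $x\in N$ and every unit vector $u$,

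$$\mathbb P(\langle u,g(x,\xi)-m\rangle\ge0)\ge\mathbb P(\langle u,G-m-r'u\rangle\ge0)\ge\theta .$$

Take $V=\langle m,\cdot\rangle$. By Lemma 7, $\sigma^2\le b_k\triangleq c_1k^j(1-\theta)^k$ on $N$, with $c_1$ independent of $k$. For large $k$ we have $b_k<q^k$.

Suppose that $x_t\in N$ for all $t\ge n-k$. Then the run is bounded, and (5) and (6) give

$$V(x_T)\le V(x_n)-\tfrac12(q^k-b_k)\sum_{t=n}^{T-1}\beta_t+R_n\to-\infty .$$

This is impossible, because $V$ is bounded on $N$. ∎

### A.5 Proof of Theorem 3

We first work at any level $\theta\in(0,D_\xi^*]$ such that $D_\xi\le\theta/2$ outside $\operatorname{int}K_\xi$. Put $M_\theta=\{D_\xi\ge\theta\}$. For every $y\notin M_\theta$, Lemma 8 applies to $G=y-\xi$ and gives a set $Z=\{x:\|\nabla F(x)-y\|\le r_y\}$.

Let $H$ be as in the last part of that lemma. Cover the compact set $\{y:\|y\|\le H,\ \operatorname{dist}(y,M_\theta)\ge\varepsilon\}$ by finitely many open balls with such centers $y$ and radii $r_y$. Average the corresponding inequalities (6) together with the one for $\{\|\nabla F\|\ge H\}$. After slightly decreasing $q$ and increasing $k_0$, we obtain (6) for the set

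$$Z=\{x:\operatorname{dist}(\nabla F(x),M_\theta)\ge\varepsilon\},$$

still with $q>1-\theta$.

For $m\in M_\theta$ let $V_m=F-\langle m,\cdot\rangle$. Then $\sigma^2(x)=\mathbb E\operatorname{dist}^2(m,\operatorname{conv}\{\xi_1,\dots,\xi_k\})$ for all $x$. By Lemma 7 this is at most $b_k=c_1k^j(1-\theta)^k$, with $c_1$ uniform over the compact set $M_\theta$. So (5) gives

$$V_m(x_T)-V_m(x_n)\le\frac12\sum_{t=n}^{T-1}\beta_t\big(b_k-q^k\mathbf 1_Z(x_t)\big)+R_n .\tag{10}$$

The constants $q$, $c_1$ and $k_0$ do not depend on $F$. By regularity we may take $\theta=D_\xi^*$, so that $M_\theta=M$.

**(a)** On a bounded run the left side of (10) is bounded. Hence $\limsup_T\operatorname{av}_T(\mathbf 1_Z(x_t))\le b_k/q^k$, which is at most $e^{-ck}$ for large $k$.

**(b)** By (a), $x_t\notin Z$ infinitely often. Let $n=n(T)$ be the last such time up to $T$, so that $n\to\infty$ as $T\to\infty$. Fix a finite $\varepsilon$-net of $M$, and take one remainder in (10) that is valid for all its points. Some $m$ in the net has $\|\nabla F(x_n)-m\|\le2\varepsilon$. Since $b_k<q^k$, (10) gives $V_m(x_T)\le V_m(x_n)+o(1)$. By smoothness and strong convexity,

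$$\frac{\|\nabla F(x_T)-m\|^2}{2\ell}\le V_m(x_T)-\min V_m\le\frac{(2\varepsilon)^2}{2\mu}+o(1).$$

This is the stated bound.

Finally, let $\xi$ be bounded and let $x^*$ minimize $F$. Once $\beta_t\le1/\ell$,

$$\|x_{t+1}-x^*\|\le(1-\beta_t\mu)\max_{s\in W_t}\|x_s-x^*\|+\beta_t\sup\|\xi\|,$$

so the run is bounded. ∎

### A.6 Proof of Theorem 4

Moving $\theta_1$ and $\theta_2$ toward $\theta$ strengthens the claim. So assume $D_\xi(x_0)<\theta_1$ and $\theta_2\le D_\xi^*$. The iterates stay in the convex hull of $x_0$ and the support of $\xi$. Hence one ball $\mathcal B$ gives $\zeta=\infty$ for all $k$ and all learning rates. Since $S_0=0$, for fixed $k$ every remainder satisfies $R_0\to0$ in probability as $\sum\beta_t^2\to0$. By Lemma 9, $D_\xi$ is continuous and vanishes outside $\operatorname{int}K_\xi$.

*Upper bound.* Choose $\varepsilon$ so that $D_\xi>\theta$ on the $\varepsilon$-neighborhood of $M_{\theta_2}$. Apply (10) at level $\theta_2$, with $n=0$, $T\le T_\theta$ and any $m\in M_{\theta_2}$. All the indicators equal $1$, so

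$$(q^k-b_k)\,\tau\le\|x_0-m\|^2+2R_0 .$$

Here $q>1-\theta_2$ and $b_k=o(q^k)$. For large $k$ it follows that $T_\theta<\infty$ almost surely, and that $\tau\le(1-\theta_2)^{-k}$ whenever $R_0\le1$.

*Lower bound.* Fix $\theta'\in(\theta_1,\theta)$. The sets $\{D_\xi<\theta'\}$ and $M_\theta$ are at a positive distance $\delta$. Let $n$ be the last time before $T_\theta$ at which $D_\xi(x_n)<\theta'$. Put $\rho_t=\operatorname{dist}(x_{t-k+1},\operatorname{conv}\{\xi_s:s\in W_t\})$. Then $\|v_t\|\le\rho_t+S_t$, and therefore

$$\delta\le\|x_{T_\theta}-x_n\|\le S_n+\sum_{t=n}^{T_\theta-1}\beta_t(\rho_t+S_t).$$

By (R2), which holds simultaneously for all intervals, we may replace each $\rho_t$ by $\mathbb E[\rho_t\mid\mathcal F_{t-k+1}]$. For $n+k\le t<T_\theta$ we have $D_\xi(x_{t-k+1})\ge\theta'$. Lemma 7 then bounds this conditional mean by $c_2k^j(1-\theta')^k$, with $c_2$ independent of $k$. The first $k$ terms, and the terms in $S_n$ and $S_t$, contribute a remainder. Thus

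$$\delta\le c_2k^j(1-\theta')^k\,\tau+R_0 .$$

For large $k$ this gives $\tau\ge(1-\theta_1)^{-k}$ whenever $R_0\le\delta/2$. ∎
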